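# Functional Gain Selection for LS-SVM Can Be Slower Than the Maximum Violating Pair by a Factor exp(Θ(√C))

Claude

*Autonomous unpublished manuscript*

***Abstract*—From any given iterate, functional gain (FG) selection improves the dual objective of the least squares support vector machine (LS-SVM) at least as much as the maximum violating pair (MVP). This letter shows that the comparison can reverse over a whole run, and determines by how much. We consider the Gaussian kernel and a large regularization parameter $C$, with real targets and no limit on sample size or input dimension. For solutions of bounded effective support size, MVP reduces the relative dual gap to $O((C/k)^{1/3})$ in $k$ iterations. The worst-case exponent of FG is only $\Theta(1/\sqrt C)$. In the worst case, FG needs $\exp(\Theta(\sqrt C))$ times as many iterations to halve the gap as MVP needs to divide it by eight. With the roles exchanged, the factor is $O(C)$.**

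***Index Terms*—Least squares support vector machine (LS-SVM), lower bound, sequential minimal optimization (SMO), weak greedy algorithm, working set selection.**

## I. Introduction

LS-SVM [1] can be trained by sequential minimal optimization (SMO), which updates two dual variables at a time. Keerthi and Shevade [2] chose them by the MVP rule. Following related rules for SVMs [3], [4], Bo, Jiao, and Wang [5] proposed to fix one variable and choose its partner by functional gain. They proved that this gains at least as much as MVP from the same iterate, and they measured large savings for large $C$. López and Suykens [6] proved linear convergence for first- and second-order selection. Ramesh *et al.* [7] gave a linear rate for MVP in terms of strong convexity in the 1-norm, which carries over to FG through the one-step comparison. For LS-SVM, these rates deteriorate with the sample size.

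SMO is also a weak greedy algorithm: each step projects the error along a direction whose slope is at least a fraction $t$ of the best available slope. Such algorithms have dimension-free polynomial rates [8], [9]. Livshitz and Temlyakov [10] showed that the exponent can be as small as $O(t)$ when an adversary chooses both the dictionary and the directions. Klusowski and Siegel [11] found the sharp exponent for $t=1$. These results do not distinguish FG from MVP, since both rules have $t\ge(1+C)^{-1/2}$.

We show that MVP always has exponent at least $1/3$, whereas FG can have exponent $O(1/\sqrt C)$, which is the worst order possible. The upper bounds adapt the argument of [8], [9]. The main result is the lower bound. It borrows from [10] the idea of spreading the error by many small rotations. The new difficulties are that the directions must be the actual choices of a rule that dominates MVP, and that the dictionary must consist of all pair directions of a regularized Gaussian kernel matrix. We know of no earlier lower bound of this kind for FG on LS-SVM.

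## II. Convergence Exponent of FG

Take samples $\{\mathbf x_i,y_i\}_{i=1}^{\ell}$ and the Gaussian kernel matrix $K_{ij}=\exp(-\|\mathbf x_i-\mathbf x_j\|^2/2)$. Other widths correspond to rescaling the inputs. With $Q=K+I/C$, the dual problem is

$$\max\ D(\boldsymbol\alpha)=\mathbf y^T\boldsymbol\alpha-\tfrac12\boldsymbol\alpha^TQ\boldsymbol\alpha\qquad\text{s.t.}\quad \mathbf 1^T\boldsymbol\alpha=0 .$$

Put $\mathbf F=\mathbf y-Q\boldsymbol\alpha$. The solution $\boldsymbol\alpha^*$, assumed nonzero, is the feasible point at which $\mathbf F=b\mathbf 1$ for some $b$, called the bias.

SMO starts from $\boldsymbol\alpha^0=0$ and maximizes $D$ exactly over one pair of variables per iteration. For a pair $(i,j)$, let $d_{ij}^2=2-2K_{ij}+2/C$, so that

$$2/C\le d_{ij}^2\le\bar d^{\,2}:=2(1+C)/C .$$

The step on this pair has length $|F_i-F_j|/d_{ij}^2$ and makes $F_i=F_j$. Its gain is half the square of the *slope* $|F_i-F_j|/d_{ij}$. We compare three rules.

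- **MVP** takes a largest and a smallest entry of $\mathbf F$.
- **FG** [5, Algorithm 2] takes $i$ maximizing $|F_i|$, and then $j$ maximizing the gain.
- **MG** takes the pair of maximum gain among all pairs.

Since $i$ is one member of a maximum violating pair, the gain of FG lies between those of MVP and MG.

Write $R_k=\max_iF^k_i-\min_iF_i^k$ for the violation and $\mathbf e^k=\boldsymbol\alpha^*-\boldsymbol\alpha^k$ for the error. The dual gap is

$$\Delta_k=D(\boldsymbol\alpha^*)-D(\boldsymbol\alpha^k)=\tfrac12(\mathbf e^k)^TQ\mathbf e^k=\tfrac12(\mathbf e^k)^T\mathbf F^k .$$

Define the *effective support size* $S=\|\boldsymbol\alpha^*\|_1^2/(2C\Delta_0)$. Because $2C\Delta_0\ge\|\boldsymbol\alpha^*\|_2^2$, it is at most the number of nonzero entries of $\boldsymbol\alpha^*$.

*Theorem 1:* Let $\omega\ge1$. Suppose that each selected pair gains at least as much as the MVP pair and satisfies $|F_i^k-F_j^k|\ge R_k/\omega$. Then

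$$\Delta_k\le\Delta_0\Big(1+\frac{k}{(1+C)S}\Big)^{-1/(2\omega+1)} .\tag{1}$$

The hypothesis holds for MVP with $\omega=1$ and for FG with $\omega=\sqrt{1+C}$. The bound (1) also holds for MG with $\omega=1$.

*Proof:* The slope chosen by FG is at least $R_k/\bar d$. Hence its pair has $|F_i^k-F_j^k|\ge R_kd_{ij}/\bar d\ge R_k/\sqrt{1+C}$.

Let $t_k$ and $g_k$ be the length and gain of step $k$, and put $B_0=\bar d\|\boldsymbol\alpha^*\|_1/2$. Under the hypothesis, set $L_k=R_k/\bar d$ and $B_{k+1}=B_k+\bar d\,t_k$. For MG, let $L_k$ be the largest slope and set $B_{k+1}=B_k+d_{ij}t_k$. In both cases, while $\Delta_k>0$,

$$2\Delta_k\le B_kL_k,\qquad g_k\ge L_k^2/2,\qquad B_{k+1}-B_k\le2\omega g_k/L_k .\tag{2}$$

The first inequality follows by writing $\mathbf e^k$ as $\boldsymbol\alpha^*$ minus the earlier steps and using $R_k\le\bar dL_k$. The third follows from $2g_k=t_k|F_i^k-F_j^k|$.

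Thus $B_{k+1}\le B_k(1+\omega g_k/\Delta_k)$, while $\Delta_{k+1}=\Delta_k(1-g_k/\Delta_k)$. So $B_k\Delta_k^\omega$ does not increase. Put $\varepsilon_k=\Delta_k/\Delta_0$ and $\beta=2\omega+1$. Since $B_0^2=(1+C)S\Delta_0$,

$$\frac{g_k}{\Delta_k}\ge\frac{2\Delta_k}{B_k^2}\ge\frac{2\varepsilon_k^{\beta}}{(1+C)S}.$$

Therefore $\varepsilon_{k+1}^{-\beta}\ge\varepsilon_k^{-\beta}+2\beta/((1+C)S)$, which gives (1). ∎

Since FG lies between two rules of exponent at least $1/3$, one might expect its bound to be far from sharp. Indeed, inequality (17) in the convergence proof of [5] treats the FG pair as a pair of maximum gain, which would give exponent $1/3$. That inequality holds only up to the factor $1+C$. This is enough for convergence, but the next theorem shows that it changes the rate.

*Theorem 2:* There are absolute constants $a$ and $C_0$ with the following property. For every $C\ge C_0$, every integer $T\ge1$, and every $b\in\mathbb R$, there is a training set of $\ell\le a(T+\sqrt C)$ samples in $\mathbb R^\ell$, with real targets, such that:

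1. the solution has bias $b$, at most $a\sqrt C$ nonzero entries, and $S\le a$;
2. FG meets no ties in its first $T$ iterations, and

$$\Delta_k\ge\Delta_0\,(1+k)^{-a/\sqrt C}\qquad(0\le k\le T).\tag{3}$$

The proof is given in Section III. Together, (1) and (3) show that the worst-case exponent of FG over training sets with $S\le a$ is $\Theta(1/\sqrt C)$.

For a given rule, let $N(\varepsilon)$ be the first $k$ with $\Delta_k\le\varepsilon\Delta_0$.

*Corollary 1:* As $C\to\infty$, with the supremum taken over all training sets and the Gaussian kernel,

$$\sup\frac{N_{\rm FG}(1/2)}{N_{\rm MVP}(1/8)}=\exp(\Theta(\sqrt C)).$$

In contrast, $N_{\rm MVP}(1/2)\le256(1+C)N(1/8)$ on every training set, where $N$ refers to any SMO rule.

*Proof:* Apply Theorem 2 with $T=\lceil2^{\sqrt C/a}\rceil$. Then $N_{\rm FG}(1/2)\ge2^{\sqrt C/a}-1$, while (1) gives $N_{\rm MVP}(1/8)=O(C)$.

For the upper bounds, suppose that some SMO run reaches a point $\boldsymbol\alpha^\circ$ with gap at most $\Delta_0/8$ in $N$ steps. A step of length $t$ gains at least $t^2/C$, so $\|\boldsymbol\alpha^\circ\|_1/2\le\sqrt{NC\Delta_0}$. Now consider a rule satisfying the hypothesis of Theorem 1, and repeat that proof with $B_0=\bar d\sqrt{NC\Delta_0}$.

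While $\Delta_k>\Delta_0/2$, the Cauchy–Schwarz inequality for $Q$ gives

$$(\boldsymbol\alpha^*-\boldsymbol\alpha^\circ)^T\mathbf F^k\le2\sqrt{\Delta_0\Delta_k/8}\le\Delta_k .$$

So the first inequality in (2) is replaced by $\Delta_k\le B_kL_k$. Then $B_k\Delta_k^{2\omega}$ does not increase, and $B_k\le4^\omega B_0$. Hence

$$g_k\ge\frac{\Delta_k^2}{2B_k^2}\ge\frac{\Delta_0}{16^{\omega+1}(1+C)N}.$$

At most $16^{\omega+1}(1+C)N$ such steps are possible. Take $\omega=\sqrt{1+C}$ for FG and $\omega=1$ for MVP. ∎

## III. Construction of the Training Set

The samples come in close pairs, one for each *slot*. Slots are arranged in blocks of doubling size, and FG will move the error from each block into the next, losing only a fraction $O(1/\sqrt C)$ of the gap each time. Lemma 1 makes these moves exact SMO steps. Lemma 2 makes FG select them. Lemma 3 realizes both requirements with Gaussian inputs.

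### A. The Schedule

Let $N_n=2^nN_0$. Block $n$, for $0\le n\le m$, consists of the slots $p=(n,l)$ with $1\le l\le N_n$. A *state* $\nu$ assigns to each slot the value $1$ (occupied) or $0$ (empty). Initially, exactly block $0$ is occupied. Round $n$, for $1\le n\le m$, has two parts:

1. Fill the slots of block $n$ in the order $1,\dots,N_n$.
2. Empty the slots of block $n-1$ in the order $N_{n-1},\dots,1$.

Each change of one slot is a *move*. After round $n$, exactly block $n$ is occupied and $3N_0(2^n-1)$ moves have been made. Given weights $w_n>0$, we represent a state by the vector $\mathbf u$ with $u_{n,l}=w_n\nu_{n,l}$.

### B. Exact Steps That Gain Little

*Lemma 1:* There are absolute constants $\tau_0,c_0>0$ such that the following holds for $0<\tau\le\tau_0$, $N_0\ge16/\tau$, and every $m$. There exist weights $w_n$ $(n\ge0)$ and a symmetric matrix $A$, indexed by slots, such that:

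- (a) $w_0^2=\tau/N_0$ and $1.4\le w_n/w_{n+1}\le1.43$;
- (b) $A\succeq2I$, $A_{pp}\le18$, and every row of $A$ has squared norm at most $c_0/\tau$;
- (c) immediately after a move on slot $p$, we have $(A\mathbf u)_p=0$;
- (d) throughout round $n$, we have $\|A\mathbf u\|_\infty\le c_0w_n/\tau$;
- (e) $\mathbf u^TA\mathbf u$ is initially at least $8$, and after round $n$ it is at least $e^{-c_0\tau n}$ times its initial value.

*Proof:* Identify $\mathbb C$ with $\mathbb R^2$. All implied constants are absolute. Put $\phi_n=2\pi/(3N_n)$ and $\zeta_n=1+\mathrm i\tan\phi_n$, and define

$$v_{n,l}=\frac{\zeta_n^{\,l}}{\zeta_n^{N_n}-1}\quad(0\le l\le N_n),\qquad\delta_{n,l}=v_{n,l}-v_{n,l-1}.$$

Since $\delta_{n,l}=\mathrm i\tan\phi_n\,v_{n,l-1}$, we have

$$\sum_l\delta_{n,l}=1,\qquad\langle\delta_{n,l},v_{n,l-1}\rangle=0,\qquad\langle\delta_{n,l},v_{n,l}\rangle=|\delta_{n,l}|^2.\tag{4}$$

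Also $\zeta_n^{\,l}=e^{\mathrm il\phi_n}(1+O(1/N_n))$, and $1/N_n\le\tau$. Hence

$$v_{n,0}=-\frac12-\frac{\mathrm i}{2\sqrt3}+O(\tau),\qquad N_n\delta_{n,l}=\frac{2\pi}{3\sqrt3}\,e^{\mathrm i((l-1)\phi_n-\pi/3)}+O(\tau).$$

The last angle lies in $[-\pi/3,\pi/3]$. So, for small $\tau_0$,

$$\frac1{2N_n}\le\operatorname{Re}\delta_{n,l}\le|\delta_{n,l}|\le\frac2{N_n}.\tag{5}$$

Define

$$\lambda_n=\Big(\frac{\operatorname{Re}v_{n,0}}{\operatorname{Re}v_{n+1,0}-\tau}\Big)^{1/2}=1+O(\tau).$$

Set $s_0=1$, $s_{n+1}=\lambda_ns_n$, and $w_n=s_n\sqrt{\tau/N_n}$. Then $w_n/w_{n+1}=\sqrt2/\lambda_n$, which gives (a).

Let $Z_n$ be the real $2\times2$ matrix with first column $v_{n,0}/\lambda_n$, first row $\lambda_n(v_{n+1,0}-\tau)$, and lower right entry $1/2$. The two prescriptions for the upper left entry agree by the choice of $\lambda_n$. Up to $O(\tau)$,

$$Z_n=\begin{bmatrix}-1/2&-1/(2\sqrt3)\\-1/(2\sqrt3)&1/2\end{bmatrix},$$

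and this matrix has norm $1/\sqrt3$. Thus $\|Z_n\|\le0.6$ for small $\tau_0$.

Let $\iota_0,\dots,\iota_m$ be isometric embeddings of $\mathbb R^2$ onto mutually orthogonal planes. Define

$$J_0=\iota_0,\qquad J_{n+1}=J_nZ_n+\iota_{n+1}(I-Z_n^TZ_n)^{1/2}.$$

Each $J_n$ is an isometry, and $J_n^TJ_r=Z_n\cdots Z_{r-1}$ for $n<r$. In particular, $\|J_n^TJ_r\|\le0.6^{|n-r|}$.

For $p=(n,l)$, set

$$\mathbf z_p=\frac{s_n}{w_n}J_n\delta_p,\qquad\theta_p=\frac{s_n^2}{w_n^2}\big(\tau\operatorname{Re}\delta_p-|\delta_p|^2\big).$$

Let $A/8$ be $\operatorname{diag}(\theta_p)$ plus the Gram matrix of the $\mathbf z_p$. By (5),

$$\tfrac14\le\theta_p\le2,\qquad\|\mathbf z_p\|^2\le\frac4{\tau N_n}\le\frac14 .$$

Moreover, the sum of $\langle\mathbf z_p,\mathbf z_{p'}\rangle^2$ over $p'$ in block $r$ is at most $16\cdot0.36^{|n-r|}/(\tau^2N_n)\le0.36^{|n-r|}/\tau$. This proves (b).

Put $\mathbf W=\sum_pu_p\mathbf z_p$, so that

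$$(A\mathbf u)_p/8=\theta_pu_p+\langle\mathbf z_p,\mathbf W\rangle .$$

If exactly the first $j$ slots of block $n$ are occupied, that block contributes $s_nJ_n(v_{n,j}-v_{n,0})$ to $\mathbf W$. A full block contributes $s_n$ times the first column of $J_n$.

Just after $p=(n,l)$ is filled, block $n-1$ is full. Using the first row of $Z_{n-1}$,

$$J_n^T\mathbf W=s_n(v_{n,0}-\tau)+s_n(v_{n,l}-v_{n,0})=s_n(v_{n,l}-\tau).$$

By (4), $\langle\mathbf z_p,\mathbf W\rangle=-\theta_pw_n$, so $(A\mathbf u)_p=0$.

Just after $p=(n,l)$ is emptied, block $n+1$ is full. Using the first column of $Z_n$,

$$J_n^T\mathbf W=s_nv_{n,0}+s_n(v_{n,l-1}-v_{n,0})=s_nv_{n,l-1}.$$

This is orthogonal to $\delta_p$, and $u_p=0$. This proves (c).

In round $n$, only blocks $n-1$ and $n$ contribute to $\mathbf W$, each a vector of norm $O(s_n)$. For $p$ in block $r$, it follows that

$$|\langle\mathbf z_p,\mathbf W\rangle|=O\Big(\frac{0.6^{|r-n|}s_n}{\sqrt{\tau N_r}}\Big)=O\Big((0.6\sqrt2)^{|r-n|}\,\frac{w_n}{\tau}\Big).$$

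Since $0.6\sqrt2<1$ and $\theta_pu_p=O(w_n)$, we obtain (d).

Finally, when exactly block $n$ is occupied,

$$\mathbf u^TA\mathbf u/8=s_n^2+\sum_l\theta_{n,l}w_n^2\in[s_n^2,(1+\tau)s_n^2].$$

Since $s_n\ge e^{-O(\tau n)}$, this gives (e). ∎

### C. Steering the First Variable

Fix

$$c_1=16+10c_0,\qquad N_0=\lceil c_1/\tau\rceil,\qquad H_n=c_1w_n/\tau .$$

*Lemma 2:* There is a matrix $P$, indexed by slots, with zero diagonal and $\|P\|\le18c_1/\tau$, such that the *levels* $\Lambda_p=(P\mathbf u)_p$ satisfy the following before every move of round $n$:

- the slot about to be moved has a level $h\in[H_n,H_{n-1}]$;
- the slot moved last, if there is one, has a level in $[h,h+w_n]$;
- every other slot has $|\Lambda_p|\le0.9H_n$.

*Proof:* For $r\ge1$, let $h_{r,l}$ decrease linearly in $l$ from $h_{r,1}=H_{r-1}$ to $h_{r,N_r}=H_r$. Consecutive values differ by at most $H_r/N_r\le w_r$.

Set $\nu=0$ on nonexistent blocks, and extend each block by

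$$\nu_{r,N_r+1}=0,\qquad\nu_{r,0}=\nu_{r-1,1}-\nu_{r-2,1}+\nu_{r+1,1}-\tfrac12\nu_{r+2,1}.$$

Put $\gamma_{r,l}=\nu_{r,l-1}-\nu_{r,l+1}$ and define

$$\Lambda_{r,l}=0.8H_{r+1}\gamma_{r,l}+(h_{r,l}-0.8H_{r+1})\,\nu_{r-1,\lceil l/2\rceil}+0.2H_{r+1}\,\nu_{r+1,2l},\tag{6}$$

omitting the second term for $r=0$. This is linear in $\mathbf u$, and so defines $P$. Its diagonal is zero. Each row and column has at most nine nonzero entries, each at most $2c_1/\tau$ in absolute value. The norm bound follows.

Consider a state before a move of round $n$. The second term of (6) can be nonzero only for $r\in\{n,n+1\}$, and the third only for $r\in\{n-2,n-1\}$. By Lemma 1(a), their sum lies in $[0,0.9H_n]$, because $1.43-0.8/1.43<0.9$. This settles all slots with $\gamma=0$.

For $l\ge2$, we have $\gamma_{r,l}=1$ if block $r$ has exactly $l-1$ or $l$ occupied slots, and $\gamma_{r,l}=0$ otherwise. For $l=1$, we use the following values of $\nu_{r,0}$, which vanishes for all other $r$.

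| $r$ | $n-3$ | $n-2$ | $n-1$ | $n$ | $n+1$ | $n+2$ |
|---|---|---|---|---|---|---|
| block $n$ empty | $-1/2$ | $1$ | $0$ | $1$ | $-1$ | $0$ |
| block $n$ nonempty | $-1/2$ | $1/2$ | $1$ | $1$ | $0$ | $-1$ |

There are three cases other than $\gamma\in\{0,1\}$.

- If $\gamma_{r,1}=-1$, then $r\ge n-1$, and the level lies in $[-0.8H_n,0.9H_n]$.
- If $\gamma_{r,1}=-1/2$, then $r=n-3$, and the level is $-0.4H_{n-2}\ge-0.82H_n$.
- If $\gamma_{r,1}=1/2$, then $r=n-2$, and the level lies between $0$ and $0.6H_{n-1}\le0.86H_n$.

The next table lists all slots with $\gamma=1$, each followed by its level from (6). Here $j$ is the number of occupied slots in the block being changed.

| State | Slot about to be moved | Slot moved last | Remaining slot |
|---|---|---|---|
| filling, $j=0$ | $(n,1)$: $H_{n-1}$ | $(n-2,1)$: $H_{n-1}$, if $n\ge2$ | $(n-1,N_{n-1})$: $0.8H_n$ |
| filling, $j\ge1$ | $(n,j+1)$: $h_{n,j+1}$ | $(n,j)$: $h_{n,j}$ | $(n-1,N_{n-1})$: $0.8H_n$ |
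| emptying, $j=N_{n-1}$ | $(n-1,j)$: $H_n$ | $(n,N_n)$: $H_n$ | none |
| emptying, $j<N_{n-1}$ | $(n-1,j)$: $H_n$ | $(n-1,j+1)$: $H_n$ | $(n,N_n)$: $0.8H_{n+1}$ |

The stated bounds hold in each row. ∎

### D. Realization by the Gaussian Kernel

Give each slot $p$ two samples $(p,\sigma)$, where $\sigma=\pm1$. Let $\ell$ be the total number of samples, and put $\rho=0.99$ and $\eta=10^{-3}$.

*Lemma 3:* Let $A$ be symmetric with $A\succeq2I$ and $A_{pp}\le18$, and let $P$ have zero diagonal. Suppose that $\|P\|^2$ and the squared norm of each row of $A$ are at most $\eta C$. Then there are inputs in $\mathbb R^\ell$ whose Gaussian kernel matrix satisfies

$$K_{p+,p-}=1-\frac{A_{pp}-1}{C},\qquad K_{p\sigma,p'\sigma'}=\rho+\frac{\sigma\sigma'A_{pp'}+\sigma'P_{pp'}+\sigma P_{p'p}}{2C}\quad(p\ne p').\tag{7}$$

Samples in different slots have $d_{ij}\ge0.1$.

*Proof:* The hypotheses force $C\ge4/\eta$. Define $K$ by (7), with unit diagonal. Let $U_{ij}=K_{ij}-\rho$ for samples in different slots, and $U_{ij}=0$ otherwise. Each row of $U$ has squared norm at most $5\eta/C$. In particular $|U_{ij}|\le0.005$, which gives the bound on $d_{ij}$.

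Put $\Gamma_{ij}=\ln(K_{ij}/\rho)$. It suffices to show that $\Gamma\succeq0$. Vectors $\mathbf x_i\in\mathbb R^\ell$ with Gram matrix $\Gamma$ then satisfy

$$\|\mathbf x_i-\mathbf x_j\|^2/2=\ln(1/\rho)-\Gamma_{ij}=-\ln K_{ij}.$$

Write $\Gamma=\Gamma^0+U/\rho+E$, where $\Gamma^0$ consists of the $2\times2$ diagonal blocks of $\Gamma$. Then $|E_{ij}|\le U_{ij}^2/\rho^2$, so row sums give $\|E\|\le6\eta/C$.

Any vector $\boldsymbol\xi\in\mathbb R^\ell$ can be written as $\xi_{p\sigma}=(f_p+\sigma q_p)/\sqrt2$. On slot $p$, the eigenvalues of $\Gamma^0$ corresponding to $q_p$ and $f_p$ are

$$-\ln K_{p+,p-}\ge(A_{pp}-1)/C,\qquad2\ln(1/\rho)+\ln K_{p+,p-}\ge0.01 .$$

Direct expansion gives

$$C\boldsymbol\xi^TU\boldsymbol\xi=\sum_{p\ne p'}A_{pp'}q_pq_{p'}+2\mathbf f^TP\mathbf q .$$

We now use the two bounds

$$\sum_p(A_{pp}-1)q_p^2+\frac1\rho\sum_{p\ne p'}A_{pp'}q_pq_{p'}\ge\frac1\rho\mathbf q^T(A-I)\mathbf q-\frac{17}{99}\|\mathbf q\|^2\ge0.8\|\mathbf q\|^2,$$

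$$\frac2\rho|\mathbf f^TP\mathbf q|\le0.5\|\mathbf q\|^2+3\eta C\|\mathbf f\|^2 .$$

Together they give

$$C\boldsymbol\xi^T\Gamma\boldsymbol\xi\ge(0.3-6\eta)\|\mathbf q\|^2+(0.01C-3\eta C-6\eta)\|\mathbf f\|^2\ge0 .\qquad∎$$

### E. Proof of Theorem 2

Negating all targets negates the run of FG, so we may assume $b\ge0$. Take

$$\tau=1000c_1/\sqrt C,$$

with $C_0$ large enough that $\tau\le\min(\tau_0,1)$. Let $m$ be the least integer with $3N_0(2^m-1)\ge T$. Then

$$\ell=2N_0(2^{m+1}-1)\le3T+8N_0,\qquad N_0=O(\sqrt C).$$

The matrices of Lemmas 1 and 2 satisfy the hypotheses of Lemma 3, which supplies the inputs.

For a vector $\mathbf u$ indexed by slots, define $\mathbf e(\mathbf u)$ by $e_{p\sigma}=C\sigma u_p$. Its entries sum to zero, and (7) gives

$$(Q\mathbf e(\mathbf u))_{p\sigma}=(P\mathbf u)_p+\sigma(A\mathbf u)_p,\qquad\tfrac12\mathbf e(\mathbf u)^TQ\mathbf e(\mathbf u)=C\,\mathbf u^TA\mathbf u.\tag{8}$$

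Let $\mathbf u^k$ be the state after $k$ moves, and choose the targets

$$\mathbf y=Q\mathbf e(\mathbf u^0)+b\mathbf 1 .$$

The solution is $\boldsymbol\alpha^*=\mathbf e(\mathbf u^0)$. It has bias $b$ and $2N_0$ nonzero entries. Since $\|\boldsymbol\alpha^*\|_1=2CN_0w_0$ and $\Delta_0\ge8C$, we have $S\le\tau N_0/4\le(c_1+1)/4$. This proves part 1.

We show by induction that FG has error $\mathbf e^k=\mathbf e(\mathbf u^k)$ throughout the schedule. This holds for $k=0$. Suppose that it holds before a move on slot $p$ in round $n$, and write $\mathbf u=\mathbf u^k$. By (8),

$$F^k_{p'\sigma}-b=\Lambda_{p'}+\sigma(A\mathbf u)_{p'} .$$

*First variable.* The move changes $u_p$ by $\pm w$, where $w\ge w_n$, and makes $(A\mathbf u)_p$ zero. So at present $|(A\mathbf u)_p|=wA_{pp}\ge2w_n$. The higher sample of slot $p$ therefore has $F-b\ge h+2w_n$.

Every other sample has smaller $|F-b|$:

- For the other sample of slot $p$, this follows from $h>0$.
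- For the slot moved last, Lemmas 1(c) and 2 give $|F-b|\le h+w_n$.
- For the remaining slots, Lemmas 1(d) and 2 give $|F-b|\le0.9H_n+c_0w_n/\tau<H_n\le h$.

Since $b\ge0$, the higher sample of slot $p$ is the unique maximizer of $|F|$.

*Second variable.* The two samples of slot $p$ have $d^2=2A_{pp}/C$. Their slope is therefore

$$w\sqrt{2CA_{pp}}\ge2\sqrt C\,w_n .$$

All samples have $|F-b|\le2H_n$, so $R_k\le4H_n$. A partner in another slot thus has slope at most

$$40H_n=0.04\sqrt C\,w_n .$$

Hence FG selects the two samples of slot $p$, without a tie. The SMO step changes only $u_p$ and makes $(A\mathbf u)_p=0$. By Lemma 1(c), this is exactly the scheduled move, and the induction is complete.

Finally, let $1\le k\le T$, and let $n$ be the round containing move $k$. Then $n\le\lceil\log_2(1+k)\rceil\le2\log_2(1+k)$. The gap never increases, so (8) and Lemma 1(e) give

$$\Delta_k\ge\Delta_0\,e^{-c_0\tau n}\ge\Delta_0\,(1+k)^{-3c_0\tau}.$$

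This is (3) for a sufficiently large absolute constant $a$. ∎

Three remarks follow from these proofs.

1. For $b\ge0$, the first variable in the example is also the largest entry of $\mathbf F$. Theorem 2 therefore applies, for $b\ge0$, to the one-sided second-order rule of [3] when it is used for LS-SVM.
2. The separation concerns the dual gap. In the example, $R_k\le4H_n$ falls by a constant factor per round, while the gap falls only by a factor $1-O(1/\sqrt C)$. A stopping test on the violation does not reveal the slow progress.
3. Suppose that FG considers only partners with $|F_i-F_j|\ge R_k/2$, a constant-factor violation condition as in [12]. The MVP partner remains available, so the one-step guarantee of [5] is kept, and selection still costs $O(\ell)$. Theorem 1 then applies with $\omega=2$ and gives exponent $1/5$ for every $C$.

## IV. Conclusion

The one-step advantage of FG over MVP does not extend to whole runs. For the Gaussian kernel, large $C$, and bounded effective support size, the worst-case exponent of FG is $\Theta(1/\sqrt C)$, although the rules on either side of it have exponent at least $1/3$. Requiring each pair to carry half of the current violation restores a constant exponent.

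The construction uses high-dimensional inputs and large constants, so it does not conflict with the savings measured in [5]. Whether a similar loss occurs in fixed input dimension is left open.
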